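# In-Flight Identification of Quadrotor Aerodynamics in Unknown Bounded Wind: A Sharp Speed Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether a quadrotor unmanned aerial vehicle can learn its aerodynamic model and measure the wind at the same time, with no air-data sensor, no wind tunnel, and no flight in still air. The aerodynamic force and moment are unknown functions, assumed only to determine the relative wind in a bi-Lipschitz manner. The wind is any spatially uniform function of time that is bounded by $W$ and independent of the vehicle's random commands. It is shown that both can be recovered to the order of the sensor errors, if a coarse controller reaches every attitude and every velocity up to some speed $V>W$. Conversely, with sampled sensors of any finite precision, no strategy succeeds for all such winds under a speed limit $V<W$. An adaptive law is also given for smooth nonredundant models, including neural networks. With exact sensors and initial weights near the ideal ones, its mean-square error after $k$ maneuvers is $O(1/k+\varepsilon_N^2)$ in every such wind, where $\varepsilon_N$ is the approximation error.

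## I. Introduction

Wind acts on a quadrotor through drag, rotor inflow, and blade flapping. These effects can be predicted if the aerodynamic model and the wind are both known. However, each of the two is normally obtained from the other.

Wind estimators use a drag model that is calibrated beforehand [1], [2]. In the other direction, aerodynamic models are identified from flights where the wind is known or absent [3]. Joint estimation has been studied for models with a few unknown parameters [4], and local observability of the wind direction with uncalibrated sensors is analyzed for planar flight in [5].

Adaptive controllers avoid this difficulty by treating the effects of wind as a lumped disturbance. Bisheban and Lee [6], [7] augment the geometric controller of [8] with neural networks that are adjusted online, and they test it against a detailed rotor model. Later designs learn a representation from several wind-tunnel conditions [9], or use fast adaptation [10]. These methods bound the tracking errors, but they do not recover the wind or the aerodynamic model. In particular, the networks of [6] represent the disturbance as a function of the vehicle state, and this function changes whenever the wind does.

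The closest nonparametric result appears to be [11], in representation learning. There, a hidden variable is the sum of a linear function of an exogenous action and an independent noise with a fixed analytic density. It is recovered from an unknown injective observation, up to an affine map. This does not apply to a quadrotor, because its velocity is itself driven by the wind, and gusts need not follow any distribution.

This paper determines when the wind and the aerodynamics can be separated without a statistical model of the former or a parametric model of the latter. We assume that the wind is bounded, spatially uniform, and independent of the random commands, and that the aerodynamic force and moment determine the relative wind stably. Three results are presented.

1. A controller with bounded tracking errors and Lipschitz dependence on its command yields consistent identification, if it covers all attitudes and a range of speeds exceeding the wind bound. Arbitrarily small attitude ranges suffice at more than four times that speed.
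2. Under a speed limit below the wind bound, identification from sampled sensors of finite precision is impossible.
3. For smooth nonredundant models and exact sensors, a locally initialized adaptive law converges at the parametric rate, uniformly over all admissible winds.

Several tools are borrowed from other fields. The use of the strongest gusts is related to identification at infinity [12]. Measure-preserving maps are a classical obstruction in nonlinear source separation [13]. The adaptive law combines inverse probability weighting [14], stochastic approximation [15], and a large exponential weight of the kind used in Carleman estimates [16].

In short, the main contribution is a sharp condition, under the above assumptions, for a quadrotor to serve as its own wind tunnel and anemometer: it must be able to fly faster than the wind.

## II. Quadrotor Dynamics in Unknown Wind

### A. Quadrotor Dynamics

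Let $x,v\in\mathbb R^3$ be the position and the velocity in the inertial frame, $R\in\mathsf{SO}(3)$ the attitude, and $\Omega\in\mathbb R^3$ the angular velocity in the body-fixed frame. The input $\omega\in\mathbb R^4$ consists of the rotor speeds, or of any equivalent commands. We write $p=(\Omega,\omega)\in\mathbb R^7$. For the mass $m$ and the inertia matrix $J$,

$$\dot x=v,\qquad \dot R=R\hat\Omega,\tag{1}$$

$$m\dot v=mge_3+RF(u,p),\qquad J\dot\Omega+\Omega\times J\Omega=M(u,p).\tag{2}$$

The wind $v_w$ enters through the relative wind

$$u=R^T(v_w-v).\tag{3}$$

The *aerodynamic model* $\Phi=(F,M)$ includes the rotor thrusts. It is locally Lipschitz and unknown. The drag, inflow, and flapping model of [6] depends on the wind and the state only through $(u,p)$, since the relative wind at each rotor is determined by $u$ and $\Omega$.

**Table I. Notations**

| Notation | Meaning |
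|---|---|
| $\hat{\ }$, $\vee$ | hat map, $\hat ab=a\times b$, and its inverse |
| $\bar{\ }$, $\tilde{\ }$ | estimate, and estimation error |
| superscript $\mathrm s$ | sensor reading |
| $\Vert\cdot\Vert$ | Euclidean norm, or the induced matrix norm |
| $B(r)$ | closed ball of radius $r$ about $0\in\mathbb R^3$ |
| $C$, $c$ | positive constants that do not depend on the wind |

### B. Wind and Measurements

A wind is *admissible* if it is a Borel function $v_w:[0,\infty)\to B(W)$, fixed independently of the random commands introduced below. Here $W>0$ is known. No continuity or stationarity is required.

The sensors report $x,v,R,p$, and the wrench $y=\Phi(u,p)$, which follows from the linear and angular accelerations. Each reading has an error of at most $\varepsilon\ge0$. The errors may depend arbitrarily on the past and the present.

Let $\mathcal K=B(U)\times\mathcal P'$, where $\mathcal P'$ is a compact box, contain all pairs $(u,p)$ met in flight.

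**Assumption 1.** For some $L\ge1$, the map $O(u,p)=(\Phi(u,p),p)$ satisfies

$$L^{-1}\|a-a'\|\le\|O(a)-O(a')\|\le L\|a-a'\|,\qquad a,a'\in\mathcal K.\tag{4}$$

Without injectivity, a reading would not determine the wind even if $\Phi$ were known. Assumption 1 is a condition on the vehicle and its flight regime, and we do not claim it for all parameters of the model in [6].

### C. Calibration Maneuvers

A *flight condition* is $z=(\xi,v,p)\in\mathbb R^{13}$, where $R=\exp\hat\xi$. The calibration envelope is

$$\mathcal Z=B(\alpha)\times B(V)\times\mathcal P,$$

where $0<\alpha\le\pi$, $V+W\le U$, and $\mathcal P\subset\mathcal P'$ is a compact box with nonempty interior. Its set of attitudes is denoted by $\mathcal A$, so $\mathcal A=\mathsf{SO}(3)$ when $\alpha=\pi$.

Commands $\zeta_1,\zeta_2,\ldots$ are drawn independently and uniformly from a compact convex set $\mathcal Q\supset\mathcal Z$. In the $k$-th maneuver, a controller steers toward $\zeta_k$, and the sensors are read at a predetermined time $t_k$. The subscript $k$ denotes a value at $t_k$, and $w_k=v_w(t_k)$.

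**Assumption 2.** For some $\Lambda\ge1$ and each $k$, the wind and the flight before the $k$-th maneuver determine a $\Lambda$-Lipschitz map $Z_k:\mathcal Q\to\mathbb R^{13}$ such that

1. $\|z_k-Z_k(\zeta_k)\|\le\Lambda\varepsilon$;
2. for each $\zeta\in\partial\mathcal Q$, the segment from $\zeta$ to $Z_k(\zeta)$ does not meet $\mathcal Z$.

The map $Z_k$ is unknown. The second condition holds whenever the tracking error is less than the distance from $\mathcal Z$ to $\partial\mathcal Q$, so this error need not be small.

Such a controller can be designed without the aerodynamic model. As in [6], consider the simplified model

$$F=-fe_3+\Delta_1(u,p),\qquad M=M_c+\Delta_2(u,p),\tag{5}$$

where the input $\omega=(f,M_c)\in\mathbb R^4$ has no prescribed limits.

**Proposition 1.** *Suppose that $\Delta_1,\Delta_2$ are $C^1$ with known bounds $\|\Delta_i\|\le\delta_i$, and that the vehicle starts at rest. For any $\mathcal Z$ and any $V^+>V$, there is a controller, using no other information on $\Delta_i$, that satisfies Assumption 2 for all sufficiently small $\varepsilon$. It keeps $p$ bounded and $\|v\|\le V^+$ in every admissible wind.*

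*Proof.* See Appendix B. ∎

## III. Identification of Wind and Aerodynamics

### A. Nonparametric Estimator

Suppose that a reading corresponds to the relative wind $u$. It occurs at the attitude $R$ and the velocity $v$ only when the wind equals $v+Ru$. Two pairs $(R,v)$ that imply the same wind should therefore produce this reading comparably often. The estimator tests this property, with a large tolerance $A$ for the unknown effect of the wind on the motion.

Fix $V_0\ge W$, the largest airspeed to be calibrated, and consider either of two cases:

- **(a)** $\alpha=\pi$ and $V>V_0$, where we set $V_1=V_0$;
- **(b)** $\alpha$ is arbitrary and $V>4V_0$, where we set $V_1=2V_0$.

For a resolution $\eta>0$ and a failure probability $\delta\in(0,1)$, let

$$\lambda=\frac{\eta}{4L},\qquad A=\Big\lceil C_0\,\eta^{-13}\log\frac{2}{\eta\delta}\Big\rceil.\tag{6}$$

After $n$ maneuvers, and for $o\in\mathbb R^{13}$, let $N_o(R,v,\rho)$ be the number of $k\le n$ satisfying

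$$\|(y_k^{\mathrm s},p_k^{\mathrm s})-o\|\le\lambda,\qquad \|R_k^{\mathrm s}-R\|\le\frac{\eta}{8U},\qquad \|v_k^{\mathrm s}-v\|\le\rho.$$

A vector $\bar u\in B(V_0)$ is *accepted for $o$* if it passes two tests. First,

$$N_o(R,v,3\eta)\le A\big(1+N_o(R',v',6\eta)\big)\tag{7}$$

for all $R,R'\in\mathcal A$ and $v,v'\in B(V-5\eta)$ such that $v+R\bar u=v'+R'\bar u$. Second,

$$1+N_o(R,v,3\eta)\ge n/A^2\tag{8}$$

for some $R\in\mathcal A$ and $v\in B(V_1)$.

The estimates are defined as follows.

- The wind estimate at any time is $\bar v_w=v^{\mathrm s}+R^{\mathrm s}\bar u$, where $\bar u$ is any vector accepted for the reading $(y^{\mathrm s},p^{\mathrm s})$ at that time.
- The model estimate is $\bar\Phi(u,p)=y_l^{\mathrm s}$, where $l\le n$ is any index such that $\|p_l^{\mathrm s}-p\|\le\lambda/(4L)$ and $u$ is accepted for $(y_l^{\mathrm s},p)$.

Let $s_1\ge\cdots\ge s_n$ be the wind speeds $\|w_k\|$ in decreasing order, and define

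$$e_n=\eta+\min\Big\{\frac{s_1-s_{A^{4j}}}{j}\ :\ j\in\{1,2,\ldots\},\ A^{4j+3}\le n\Big\}.\tag{9}$$

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold, in case (a) or (b). There are positive constants $\eta_0,c_0,C_0,C$, depending only on $L,\Lambda,U,V_0,W,\mathcal Z,\mathcal Q$, with the following property. Let $\eta\le\eta_0$, $\varepsilon\le c_0\eta$, and $n\ge A^7$. For every admissible wind, with probability at least $1-\delta$, the estimates below exist and satisfy*

$$\|\bar\Phi(u,p)-\Phi(u,p)\|\le Ce_n\quad\text{for all }(u,p)\in B(V_0)\times\mathcal P,\tag{10}$$

$$\|\bar v_w(t)-v_w(t)\|\le Ce_n\quad\text{whenever }(u(t),p(t))\in B(V_0)\times\mathcal P.\tag{11}$$

*The bound (11) covers both the calibration flight and every later flight.*

*Proof.* See Appendices C and D. ∎

Since $s_1\le W$, the second term of (9) is $O(W\log A/\log n)$. For a small $\varepsilon>0$, the choice $\eta=\varepsilon/c_0$ thus gives limiting errors of order $\varepsilon$. With exact sensors, fixed $\delta$, and $\eta=1/\log n$, we obtain

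$$e_n=O(\log\log n/\log n)$$

uniformly over all admissible winds. If a fraction at least $ch^a$ of the samples has speed within $h$ of $s_1$, for all small $h$ and some $a>0$, then $j=1$ and $\eta=n^{-1/100}$ give a polynomial rate. This estimator establishes identifiability, and it is not meant to be computationally efficient.

Randomization is needed. For a deterministic strategy, let $R(t)$ be its attitude history in still air. For any $u_0\in B(W)$, the model $\Phi(u-u_0,p)$ in the wind $R(t)u_0$ produces the same record.

### B. Speed Threshold

A *sampled strategy* reads the sensors at finitely many predetermined times in a finite interval. Its input at each time depends on a random seed and on earlier readings, and it lies in the input range of $\mathcal P'$. At the end, it returns a model estimate, and a rule that assigns a relative wind to each reading. The duration and the sampling rate are arbitrary.

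**Proposition 3.** *Let $0<V<W\le U$, and let $\Phi$ satisfy Assumption 1. There is a second model $\Phi'$, satisfying Assumption 1 with a possibly larger constant, such that the following holds for every $\varepsilon>0$ and every sampled strategy. For one of the two models, there are an admissible wind and sensor errors of size at most $\varepsilon$ for which, with probability at least $1/3$, either*

1. *the flight leaves the region $\|v\|\le V$, $p\in\mathcal P'$; or*
2. *the returned rule has an error of at least $(W-V)/2$ at a reading produced by a point of $B(W)\times\mathcal P$.*

*The statement also holds with the second alternative replaced by a model error of at least $(W-V)/(2L)$ on $B(W)\times\mathcal P$. If $\Phi$ is as in Proposition 1, so is $\Phi'$, with the same $\delta_i$.*

*Proof.* See Appendix E. ∎

**Corollary 1.** *Consider the models of Proposition 1 that satisfy (4) on every compact set, with known constants. Impose a speed limit $V^+>0$. If $V^+>W$, a sampled strategy identifies the model and the wind on $B(W)\times\mathcal P$ with errors $O(\varepsilon)$, with any prescribed confidence, in every admissible wind. If $V^+<W$, there are two such models for which no sampled strategy that respects the limit and keeps $p$ uniformly bounded achieves errors tending to zero with $\varepsilon$.*

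*Proof.* For the first part, apply Propositions 1 and 2 with $V_0=W<V<V^+$ and $\alpha=\pi$. Sampling the feedback sufficiently fast adds at most $\varepsilon$ to the sensor errors. The second part follows from Proposition 3. ∎

The case $V^+=W$ is not decided here. The winds used in Proposition 3 vary rapidly, so the threshold may be lower for winds with a known rate bound.

### C. Adaptive Neural Network

Next, let $\Phi_\theta(u,p)$ be jointly smooth in $(\theta,u,p)$, where $\theta\in\mathbb R^N$. An example is a nominal model plus a sigmoid network, with the weights of all layers collected in $\theta$. Here $V>W$, and $\alpha$ is arbitrary. Fix a smooth function $\chi(u,p)\ge0$ with compact support in the interior of $B(V-W)\times\mathcal P$.

**Assumption 3.**

1. There are ideal weights $\theta^*$ such that $\|\Phi-\Phi_{\theta^*}\|_{C^1}\le\varepsilon_N$, and $\Phi_{\theta^*}$ satisfies (4), on a neighborhood of $\mathcal K$.
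2. The functions $\partial\Phi_\theta/\partial\theta_i$ at $\theta^*$ are linearly independent on $\{\chi>0\}$.
3. The sensors are exact, and they are recorded throughout each maneuver.
4. The maneuvers have bounded duration, and $\|\xi_k\|$ is bounded by a constant less than $2\pi$. The feedback is $C^1$ in the state and the command, with bounded derivatives.

The controller of Proposition 1 satisfies the last condition.

For $\theta$ near $\theta^*$, let $\bar u$ minimize $\|y-\Phi_\theta(\bar u,p)\|$ over a ball slightly larger than $B(U)$. By the tubular neighborhood theorem, $\bar u$ is smooth in $(\theta,y,p)$ when $\varepsilon_N$ is small. Define

$$\bar v_w=v+R\bar u,\qquad e_y=y-\Phi_\theta(\bar u,p),\qquad P=\frac{\partial\bar u}{\partial\theta},\qquad Q=\frac{\partial e_y}{\partial\theta},$$

where the derivatives are taken at fixed $(y,p)$. Let $R_a$ be the mean of $\exp\hat\xi$ over $B(\alpha)$. For $\beta>0$, set

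$$H=\mathbf 1_{\{\|\xi\|\le\alpha\}}\,\chi(\bar u,p)\,e^{\beta\|\bar v_w\|^2}\Big[P^T(R-R_a)^T\bar v_w+(1+2\beta\|\bar v_w\|^2)Q^Te_y\Big].\tag{12}$$

The wind biases the distribution of the flight conditions. The weight $\det DZ_k(\zeta_k)$ would remove this bias exactly. It is obtained by linearizing the closed loop along the recorded maneuver, where the only unknown quantities are $u(t)$ and $D\Phi(u(t),p(t))$. Let $D_k(\theta)$ be the determinant computed with $\bar u(t)$ and $D\Phi_\theta(\bar u(t),p(t))$ in their place. The adaptive law is

$$\bar\theta_{k+1}=\operatorname{Proj}\Big(\bar\theta_k-\frac{\gamma}{k}D_k(\bar\theta_k)H_k(\bar\theta_k)\Big),\tag{13}$$

where $\operatorname{Proj}$ is the projection onto the closed ball of radius $r_0$ about $\bar\theta_1$.

**Proposition 4.** *Suppose that Assumptions 2 and 3 hold, and that $V>W$. Choose $\beta$ and $\gamma$ sufficiently large, and then $r_0$ sufficiently small. If $\varepsilon_N$ is sufficiently small and $\|\bar\theta_1-\theta^*\|\le r_0$, then for every admissible wind and every $k\ge1$,*

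$$\mathbb E\|\bar\theta_k-\theta^*\|^2\le C\Big(\frac1k+\varepsilon_N^2\Big).\tag{14}$$

*The same bound holds for the mean squares of the largest errors of $\Phi_{\bar\theta_k}$ and $\bar v_w$ over $\mathcal K$. None of the constants depends on the wind.*

*Proof.* See Appendix F. ∎

In case (a) or (b), Proposition 2 can supply the initial weights. Suppose that $\theta^*$ is the only point of a known compact parameter set whose model equals $\Phi_{\theta^*}$ on $B(V_0)\times\mathcal P$. By compactness, a best uniform fit to $\bar\Phi$ is then within $r_0$ of $\theta^*$ once $e_n$ and $\varepsilon_N$ are small.

### D. Wind Disturbance Rejection

Consider a controller designed for a known model and an ideal anemometer. Let $\omega$ be a function of time, the vehicle state, and an internal state. Let the derivative of the internal state be Lipschitz in $v_w$ and in finitely many values of $\Phi$. These values are taken at points of $B(V_0)\times\mathcal P$ that are Lipschitz in $v_w$.

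**Corollary 2.** *Suppose that this closed loop has a $C^1$ Lyapunov function, with bounded gradient in the internal state, such that $\dot{\mathcal V}\le-\nu\mathcal V+C_*$ on $\{\mathcal V\le\mathcal V_0\}$, where $\nu>0$ and $\mathcal V_0>C_*/\nu$. Suppose that $(u,p)\in B(V_0)\times\mathcal P$ on this set, and that the state is fed back exactly. Replace $(v_w,\Phi)$ by estimates satisfying (10) and (11). If $e_n$ is sufficiently small, every solution starting in the set remains there, and*

$$\limsup_{t\to\infty}\mathcal V\le(C_*+Ce_n)/\nu.$$

*Proof.* The replacement changes the derivative of the internal state, and hence $\dot{\mathcal V}$, by at most $Ce_n$. The claim follows from the comparison lemma. ∎

## Appendix

### A. Identities

By Assumption 2, the straight-line homotopy from the identity to $Z_k$ avoids $\mathcal Z$ on $\partial\mathcal Q$. Thus $Z_k$ has Brouwer degree one at every point of $\mathcal Z$, and

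$$\mathcal Z\subset Z_k(\mathcal Q).\tag{15}$$

If $Z_k$ is $C^1$, the change of variables formula with degree [17] gives

$$\int_{\mathcal Q}\varphi(Z_k(\zeta))\det DZ_k(\zeta)\,d\zeta=\int\varphi(z)\,dz\tag{16}$$

for every bounded Borel function $\varphi$ that vanishes outside $\mathcal Z$.

Consider $K$ successive events, each with conditional probability at least $q$ given the past. The number $X$ of those that occur satisfies $\mathbb Ee^{-X}\le(1-q/2)^K$. By Markov's inequality,

$$\mathbb P(X\le qK/2-\ell)\le e^{-\ell}.\tag{17}$$

For unit vectors $a,e$, the function $\xi\mapsto a^T\exp(\hat\xi)e$ is analytic and nonconstant. By compactness of the set of pairs $(a,e)$, there is $c_\alpha>0$ such that

$$\int_{B(\alpha)}\big(a^T(\exp\hat\xi-R_a)e\big)^2d\xi\ge c_\alpha.\tag{18}$$

In particular, the oscillation of this function over any fixed ball about zero is bounded below uniformly in $a,e$. We also use $\|\exp\hat\xi-\exp\hat\xi'\|\le\|\xi-\xi'\|$.

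### B. Coarse Controller

Let $r=(V^+-V)/10$ and $\mathcal Q=B(\alpha+1)\times B(V+2r)\times\mathcal P^+$, where $\mathcal P^+$ is $\mathcal P$ enlarged by one in each coordinate direction. We first define a *move* of duration $\tau$, from a measured state with velocity $v_0$ to a target $(\xi_c,v_c,\Omega_c)$.

Choose a $C^1$, piecewise smooth reference $R_r(t)$ starting at the measured attitude and angular velocity. It rests successively at three attitudes with $R_re_3=e_1,e_2,e_3$, the last of which is $I$. It then follows $\exp\hat\xi_r(t)$ to the target, with $\xi_r$ cubic in $t$. Since $\|\xi_c\|\le\pi+1<2\pi$, the exponential map is regular at $\xi_c$, and the reference is smooth in the target.

During the $i$-th rest, apply a constant thrust with impulse $-m(v_c-v_0)\cdot e_i$. At other times, let $f=0$.

With the tracking errors of [8],

$$e_R=\tfrac12(R_r^TR-R^TR_r)^\vee,\qquad e_\Omega=\Omega-R^TR_r\Omega_r,\qquad \hat\Omega_r=R_r^T\dot R_r,$$

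let $\sigma=e_\Omega+k_Re_R$. Choose $M_c$ by feedback linearization so that

$$\dot\sigma=-k_R\sigma+J^{-1}\Delta_2.$$

For exact sensors the errors start at zero. Hence $\|\sigma\|\le D/k_R$, where $D=\|J^{-1}\|\delta_2$. The attitude error angle $\phi$ satisfies $\|e_R\|=\sin\phi$, and

$$\tfrac{d}{dt}(1-\cos\phi)=-k_R\|e_R\|^2+e_R^T\sigma.$$

For $k_R^2>D$, it follows that $\phi<\pi/2$, $\|e_R\|\le D/k_R^2$, and $\|e_\Omega\|\le2D/k_R$.

Without gravity, disturbances, and attitude errors, the velocity components pass monotonically from those of $v_0$ to those of $v_c$. The speed is then at most $\|v_0\|+\|v_c\|$. The actual velocity differs from this nominal one by at most

$$\tau(g+\delta_1/m)+\sqrt3\,\|v_c-v_0\|\max\phi.\tag{19}$$

A maneuver consists of a move to the command ending at $t_k$, the commanded input $\omega$ held on $[t_k,t_k+\tau]$, and a move back to rest. Choose $\tau$ small and then $k_R$ large, so that (19) and the velocity change during the hold are at most $r$, and the terminal errors in $\xi$ and $\Omega$ are at most $1/2$. Here $\xi$ is the local inverse of the exponential map near $\xi_c$.

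Let $Z_k(\zeta)$ be the terminal condition of the flight that starts exactly at the measured state and has exact sensors. The above error bounds give the second condition of Assumption 2. By Gronwall's inequality, $Z_k$ is uniformly Lipschitz, and sensor errors alter each move by $O(\varepsilon)$.

For small $\varepsilon$, every maneuver therefore starts with $\|v\|\le2r$ and $\|\Omega\|\le1$. Throughout the maneuver, $\|v\|\le V+10r$ and $p$ is uniformly bounded. This proves Proposition 1.

### C. Counting Bounds

Let $S(w,\rho)=\#\{k\le n:\|w_k-w\|\le\rho\}$. We say that $o$ *matches* $(u,p)\in B(U)\times\mathcal P$ if $\|o-O(u,p)\|\le\lambda/2$.

Suppose that $o$ matches $(u,p)$, and that $k$ is counted in $N_o(R,v,\rho)$. For small $c_0$, we have $\|O(u_k,p_k)-O(u,p)\|\le2\lambda$, so $\|u_k-u\|\le\eta/2$ by (4). Since $w_k=v_k+R_ku_k$,

$$\|w_k-v-Ru\|\le\rho+\varepsilon+\frac\eta2+\frac\eta8+U\varepsilon\le\rho+\eta.$$

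Therefore

$$N_o(R,v,\rho)\le S(v+Ru,\rho+\eta).\tag{20}$$

Next we show that, with probability at least $1-\delta$,

$$S(v+Ru,\rho)\le A\big(1+N_o(R,v,\rho+2\eta)\big)\tag{21}$$

simultaneously for all matching $o,(u,p)$, all $R\in\mathcal A$, all $v\in B(V-5\eta)$, and $\rho\in\{\eta,4\eta\}$.

Let $\eta'=c_1\eta$ for a small constant $c_1$, and take $c_0\le c_1/\Lambda$. Choose an $\eta'$-net $\mathcal N$ of $B(U)\times\mathcal P\times B(\alpha)\times B(V-5\eta)$ with at most $C\eta^{-16}$ points. For a net point $(u,p,\xi,v)$, with $R=\exp\hat\xi$, and a value of $\rho$, define

$$\mathcal I=\{k\le n:\|w_k-v-Ru\|\le\rho+\eta\}.$$

This set is not random, because the wind is fixed. For $k\in\mathcal I$, the point $z_k^*=(\xi,w_k-Ru,p)$ lies in $\mathcal Z$. Call $k$ a *hit* if $\|Z_k(\zeta_k)-z_k^*\|\le\eta'$.

By (15), $z_k^*$ has a preimage in $\mathcal Q$, and every command within $\eta'/\Lambda$ of it gives a hit. As $\mathcal Q$ is a convex body, a hit has conditional probability at least $q=c\eta^{13}$. Apply (17) with $\ell=\log(2|\mathcal N|/\delta)$, and take a union bound. With probability at least $1-\delta$, the number $X$ of hits satisfies

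$$|\mathcal I|\le\frac2q(X+\ell)\le A(1+X)\tag{22}$$

for every net point and both values of $\rho$, provided that $C_0$ is large.

At a hit, $\|z_k-z_k^*\|\le2\eta'$, and (3) gives $\|u_k-u\|\le2(1+U)\eta'$.

Now take an arbitrary point $(u,p,\xi,v)$ of the above product set, and its nearest net point. For small $c_1$, the set $\mathcal I$ of the net point contains every index counted in $S(v+Ru,\rho)$. Each of its hits has $(u_k,p_k,R_k)$ within $C\eta'$ of $(u,p,R)$, and $v_k$ within $\rho+\eta+C\eta'$ of $v$. For small $c_1$, it is thus counted in $N_o(R,v,\rho+2\eta)$. Hence (22) implies (21).

Finally, enlarge $C_0$ so that $A\ge\max\{3,(1+2W/\eta)^3\}$. Considering a maximal $\eta$-separated subset, we see that any collection of the $w_k$ is covered by at most $A$ balls of radius $\eta$ centered at its own members. We call this the *covering property*.

### D. Error Bound for the Estimator

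The following lemma shows that a wrong estimate confuses each wind with a strictly stronger one. This is where the speed condition is used.

**Lemma 1.** *There is $\kappa>0$ such that the following holds for all small $\eta$. Let $\bar u\in B(V_0)$, $w\in B(W)$, and $\|u\|\le\|w\|+V_1+4\eta$. Then there are $R,R'\in\mathcal A$ and $v,v'\in B(V-5\eta)$ such that*

$$v+Ru=w,\qquad v+R\bar u=v'+R'\bar u,\qquad \|v'+R'u\|\ge\|w\|+\kappa\|\bar u-u\|.\tag{23}$$

*Proof.* Let $s=\|w\|$ and $d=\bar u-u$.

*Case (a).* Let $\mu=(V-V_0)/3$ and $\vartheta=\mu/(4V)$, and suppose that $9\eta\le\mu$. The point $b_0=u-su/\|u\|$ satisfies $\|b_0\|\le V_0+4\eta$, where any unit vector replaces $u/\|u\|$ if $u=0$. If $d=0$, take $b=b'=b_0$ and go to the last step.

Otherwise, turn $b_0$ about $u$, through an angle of at most $\vartheta$, to a point $b$ such that the angle between $b-u$ and $d$ is at least $\vartheta$. For $s=0$, take $b=u$. The vector $b-\bar u=(b-u)-d$ makes an angle $\phi\in[\vartheta,\pi]$ with $d$, and its length $\varrho$ satisfies

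$$\max\{s,\|d\|\}\sin\vartheta\le\varrho\le s+\|d\|\le4V.$$

Next turn $b$ about $\bar u$ to a point $b'$, so that this angle decreases to $\phi-\vartheta$. Each turn moves the point by at most $\mu$. Hence $\|b\|,\|b'\|\le V_0+4\eta+2\mu\le V-5\eta$. Moreover,

$$\|b'-u\|^2-s^2=2\varrho\|d\|\big(\cos(\phi-\vartheta)-\cos\phi\big)\ge2\varrho\|d\|(1-\cos\vartheta).$$

Since $\|b'-u\|+s\le4\max\{s,\|d\|\}$, we obtain

$$\|b'-u\|\ge s+\kappa\|d\|,\qquad \kappa=\tfrac12\sin\vartheta\,(1-\cos\vartheta).$$

For the last step, choose rotations with $R(u-b)=w$ and $R'(\bar u-b')=R(\bar u-b)$. Then $v=-Rb$ and $v'=-R'b'$ satisfy (23).

*Case (b).* Let $\mu=(V-4V_0)/2$, and suppose that $9\eta\le\mu$. Take $R,R'$ in a fixed compact neighborhood of $I$ in $\mathcal A$, of diameter at most $\mu/V_0$. Set

$$v=w-Ru,\qquad v'=v+(R-R')\bar u.$$

Both have norm at most $4V_0+4\eta+\mu\le V-5\eta$, and $v'+R'u=w+(R-R')d$. Let $a$ be a unit vector with $a^Tw=s$. By the remark after (18), $R,R'$ can be chosen so that $a^T(R-R')d\ge\kappa\|d\|$. This gives (23). ∎

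We now work on the event (21), and suppose that $o$ matches $(u,p)$.

**The true value is accepted if $\|u\|\le V_0$.** When $v+Ru=v'+R'u$, (20) and (21) give

$$N_o(R,v,3\eta)\le S(v+Ru,4\eta)\le A\big(1+N_o(R',v',6\eta)\big),$$

which is (7). By the covering property, some $w=w_k$ has $S(w,\eta)\ge n/A$. In case (a), choose $R$ so that $Ru$ points along $w$. In case (b), choose $R=I$. Then $v=w-Ru$ lies in $B(V_1)$, and (21) gives (8).

**Every accepted value is accurate.** Let $\bar u$ be accepted for $o$, and let $d=\bar u-u$. Here $u\in B(U)$ is arbitrary. Fix $j\ge1$ with $A^{4j+3}\le n$, and write

$$s^*=s_{A^{4j}},\qquad T(s)=\#\{k\le n:\|w_k\|\ge s\}.$$

By (8) and (20), there are $R$ and $v\in B(V_1)$ such that $S(v+Ru,4\eta)\ge n/A^2-1\ge A^{4j}$. Hence

$$\|u\|\le s^*+V_1+4\eta.\tag{24}$$

Let $s\ge s^*$ with $T(s)>0$. By the covering property, some $w=w_k$ has $\|w\|\ge s$ and $S(w,\eta)\ge T(s)/A$. By (24), Lemma 1 applies to this $w$. Using (21), (7), and (20) in turn,

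$$\begin{aligned}
T(s)&\le A^2\big(1+N_o(R,v,3\eta)\big)\\
&\le A^2+A^3\big(1+N_o(R',v',6\eta)\big)\\
&\le A^2+A^3\big(1+T(s+\kappa\|d\|-7\eta)\big).
\end{aligned}$$

Suppose that $\kappa\|d\|\ge14\eta$. Since $A\ge3$,

$$1+T(s)\le A^4\big(1+T(s+\kappa\|d\|/2)\big),\qquad s\ge s^*,$$

and this is trivially true when $T(s)=0$. Iterate it $j$ times from $s^*$. As $T(s^*)\ge A^{4j}$, we find $T(s^*+j\kappa\|d\|/2)>0$, and so $s^*+j\kappa\|d\|/2\le s_1$. In all cases,

$$\|\bar u-u\|\le\max\Big\{\frac{14\eta}{\kappa},\ \frac{2(s_1-s^*)}{j\kappa}\Big\}.$$

Minimizing over $j$ gives

$$\|\bar u-u\|\le Ce_n.\tag{25}$$

**Proof of Proposition 2.** A sensor reading at $(u,p)\in B(V_0)\times\mathcal P$ matches $(u,p)$. Thus an accepted vector exists, and (25) gives (11).

For the model, fix $(u,p)\in B(V_0)\times\mathcal P$. In the above verification of (8), the bound (22) and $n>A^2$ yield at least one hit $l$, and $(u_l,p_l)$ is within $C\eta'$ of $(u,p)$. For small $c_1$, we have $\|p_l^{\mathrm s}-p\|\le\lambda/(4L)$, and $(y_l^{\mathrm s},p)$ matches $(u,p)$. Hence $u$ is accepted for it, and $\bar\Phi(u,p)$ exists.

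Conversely, let $l$ be any index allowed in the definition of $\bar\Phi(u,p)$. Then

$$\|y_l^{\mathrm s}-\Phi(u_l,p)\|\le(1+L)\varepsilon+\lambda/4\le\lambda/2,$$

so $(y_l^{\mathrm s},p)$ matches $(u_l,p)$. By (25), $\|u-u_l\|\le Ce_n$, and (4) gives (10).

### E. Lower Bound

Let $\varrho=(W-V)/2$ and $V'=V+\varrho/2$. Choose a smooth function $a$, compactly supported in $(0,3\varrho/2)$, with $a(\varrho)=\pi$. Define

$$G(u)=\exp\big(a(\|u\|)\hat e_3\big)u,\qquad \Phi'(u,p)=\Phi(G(u),p).$$

The map $G$ rotates each sphere about the origin. It is therefore a smooth diffeomorphism that preserves volume and $B(U)$, and it is the identity outside $B(W-V')$. Thus $\Phi'$ has the stated properties. Moreover, if $\|b\|\le V'$, then $G$ preserves the uniform distribution on $b+B(W)$.

Fix $p_0\in\mathcal P$, and let $u_0=\varrho e_1$. Since $G(\pm u_0)=\mp u_0$, the reading $O(u_0,p_0)$ corresponds to $u_0$ under $\Phi$ and to $-u_0$ under $\Phi'$. Also, $\|\Phi(u_0,p_0)-\Phi'(u_0,p_0)\|\ge2\varrho/L$. Any fixed output of the strategy therefore has the stated error for at least one of the two models.

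Let the wind be constant on successive intervals of length $h$, with independent values uniform on $B(W)$. Take $h$ smaller than the spacing between the sensor readings.

Define a *virtual flight* as follows. Its state obeys (1) and (2), with $\Phi(u,p)$ replaced by the mean of $\Phi(\cdot,p)$ over the ball $-R^Tv+B(W)$. At each reading time, the strategy receives the virtual state and $\Phi(R^T(v_w-v),p)$ evaluated at that state. The flight is stopped if $\|v\|$ reaches $V'$, or if the distance from $p$ to $\mathcal P'$ reaches one.

Given the earlier readings, the relative wind at a reading time is uniform on $-R^Tv+B(W)$. Both the virtual dynamics and the conditional law of each reading are thus unchanged when $\Phi'$ replaces $\Phi$. The stopped virtual flight has the same law under the two models, and this law does not depend on $h$.

Now drive the real vehicle with the virtual input. Condition on the seed and on the wind at the reading times. The virtual state and input are then deterministic and uniformly bounded. Along this state, integrate the difference between the true vector field and its mean over the wind. The result is a sum of independent centered terms of size $O(h)$, apart from a bounded number of other terms of size $O(h)$.

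By Kolmogorov's inequality, the supremum of this integral tends to zero in probability as $h\to0$. By Gronwall's inequality, so does the distance between the real and virtual states, up to the end of the virtual flight.

Let the sensors report the virtual readings for as long as these are within $\varepsilon$ of the true ones, and the true readings afterward. With probability tending to one, the strategy sees the virtual record. If the virtual flight is stopped, the real flight has left the prescribed region. If it is not stopped, the output is wrong for at least one model.

The two failure probabilities therefore sum to at least $1-o(1)$. For small $h$, one of them exceeds $1/3$. By Fubini's theorem, the same holds for some fixed realization of the wind. This proves Proposition 3.

### F. Stability Proof for the Adaptive Law

Condition on the flight before the $k$-th maneuver. Write $w=w_k$, $s=\|w\|$, and $\tilde\theta=\bar\theta_k-\theta^*$, so that $\|\tilde\theta\|\le2r_0$. Until $\beta$ is fixed, only constants marked $C_\beta$ depend on it.

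Let $h(\theta,z)$ be (12) evaluated at $y=\Phi_{\theta^*}(u,p)$, where $u=R^T(w-v)$, and let it be zero for $(u,p)\notin\mathcal K$. For small $r_0$, it vanishes unless $\|\xi\|\le\alpha$, $\|u\|\le V-W$, and $p\in\mathcal P$. It is thus supported in $\mathcal Z$. At $\theta^*$ we have $\bar u=u$, $\bar v_w=w$, and $e_y=0$. Hence, for $\|\xi\|\le\alpha$,

$$h(\theta^*,z)=\chi(u,p)\,e^{\beta s^2}P^T(R-R_a)^Tw.\tag{26}$$

**Error of the weight.** For a variation $\delta R=R\hat\phi$, (3) gives $\delta u=u\times\phi-R^T\delta v$. The coefficients of the linearized closed loop are therefore bounded, and they are Lipschitz in $u$ and $D\Phi$. The estimates of both have errors at most $C(\|\tilde\theta\|+\varepsilon_N)$. By Gronwall's inequality,

$$|D_k(\bar\theta_k)-\det DZ_k(\zeta_k)|\le C(\|\tilde\theta\|+\varepsilon_N).$$

Also $\|H_k-h(\bar\theta_k,z_k)\|\le C_\beta\varepsilon_N$, and (26) gives $\|h(\bar\theta_k,z_k)\|\le Cse^{\beta s^2}+C_\beta\|\tilde\theta\|$. Using (16), we obtain

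$$\Big\|\mathbb E[D_kH_k]-\frac1{\operatorname{vol}\mathcal Q}\int h(\bar\theta_k,z)\,dz\Big\|\le C_1se^{\beta s^2}\|\tilde\theta\|+C_\beta(\|\tilde\theta\|^2+\varepsilon_N).\tag{27}$$

**Mean update.** For fixed $\xi$, the map $v\mapsto u$ is an isometry, so we integrate over $(\xi,u,p)$. The factor $\chi(\bar u,p)P^T$ and its derivative in $\theta$ do not depend on $\xi$, while $R-R_a$ has mean zero. Hence $\int h(\theta^*,z)\,dz=0$, and the derivative of this factor contributes nothing to $\int\partial_\theta h(\theta^*,z)\,dz$.

The derivative of $e^{\beta\|\bar v_w\|^2}\bar v_w$ at $\theta^*$ is $e^{\beta s^2}(I+2\beta ww^T)RP$. Inside the integral, this $R$ may be replaced by $R-R_a$, for the same reason. Therefore

$$\begin{aligned}
\int\tilde\theta^T\partial_\theta h(\theta^*,z)\tilde\theta\,dz=e^{\beta s^2}\int\chi\Big[&\|(R-R_a)P\tilde\theta\|^2+2\beta\big(w^T(R-R_a)P\tilde\theta\big)^2\\
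&+(1+2\beta s^2)\|Q\tilde\theta\|^2\Big]\,d\xi\,du\,dp.
\end{aligned}$$

By (18), this is at least

$$c\,e^{\beta s^2}(1+2\beta s^2)\int\chi\big(\|P\tilde\theta\|^2+\|Q\tilde\theta\|^2\big)\,du\,dp.$$

Since $\partial_\theta\Phi_\theta=-Q-(\partial_u\Phi_\theta)P$, the last integral is positive-definite in $\tilde\theta$ by Assumption 3. Taylor's theorem and (27) now give, for some $c_2>0$,

$$\tilde\theta^T\mathbb E[D_kH_k]\ge e^{\beta s^2}\big[4c_2(1+2\beta s^2)-C_1s\big]\|\tilde\theta\|^2-C_\beta\big(\|\tilde\theta\|^3+\varepsilon_N\|\tilde\theta\|\big).$$

The constants $c_2$ and $C_1$ do not depend on $\beta$, and $1+2\beta s^2\ge2s\sqrt{2\beta}$. Choose $\beta$ so that $4c_2\sqrt{2\beta}\ge C_1$. The bracket is then at least $2c_2$ for every wind speed $s$. Next choose $r_0$ so that $2r_0C_\beta\le c_2$. By Young's inequality,

$$\tilde\theta^T\mathbb E[D_kH_k]\ge\frac{c_2}{2}\|\tilde\theta\|^2-C\varepsilon_N^2.\tag{28}$$

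**Lyapunov function.** Let $\mathcal V_k=\mathbb E\|\bar\theta_k-\theta^*\|^2$. The projection does not increase the distance to $\theta^*$, and $D_kH_k$ is uniformly bounded. For $\gamma\ge2/c_2$, (13) and (28) yield

$$\mathcal V_{k+1}\le\Big(1-\frac2k\Big)\mathcal V_k+C_2\Big(\frac{\varepsilon_N^2}{k}+\frac1{k^2}\Big).$$

Let $C_3=\max\{C_2,8r_0^2\}$. The bound $\mathcal V_k\le C_3(1/k+\varepsilon_N^2)$ holds for $k=1,2$. It follows for all $k$ by induction, because $1/k-1/k^2\le1/(k+1)$. This is (14).

The errors of $\Phi_{\bar\theta_k}$ and $\bar v_w$ are at most $C(\|\bar\theta_k-\theta^*\|+\varepsilon_N)$ uniformly on $\mathcal K$, which completes the proof of Proposition 4.

## References

[1] P. P. Neumann and M. Bartholmai, "Real-time wind estimation on a micro unmanned aerial vehicle using its inertial measurement unit," *Sensors and Actuators A*, vol. 235, pp. 300–310, 2015.

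[2] H. Udagedara, A. Bigsby, and M. Bisheban, "Wind and state estimation on SE(3): Comparative evaluation of EKF and UKF with continuous and discrete quadrotor models," arXiv:2606.30804, 2026.

[3] X. Lei, Y. Jin, S. Shi, F. Zhu, and Y. Ren, "Quadrotor external-wrench estimation via physically structured residual learning," arXiv:2612.03394, 2026.

[4] A. Shastry and D. A. Paley, "UAV state and parameter estimation in wind using calibration trajectories optimized for observability," *IEEE Control Systems Letters*, vol. 5, pp. 1801–1806, 2021.

[5] F. van Breugel, "A nonlinear observability analysis of ambient wind estimation with uncalibrated sensors, inspired by insect neural encoding," arXiv:2106.03974, 2021.

[6] M. Bisheban and T. Lee, "Geometric adaptive control for a quadrotor UAV with wind disturbance rejection," in *Proc. IEEE Conference on Decision and Control*, 2018.

[7] M. Bisheban and T. Lee, "Geometric adaptive control with neural networks for a quadrotor UAV in wind fields," arXiv:1903.02091, 2019.

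[8] T. Lee, M. Leok, and N. H. McClamroch, "Geometric tracking control of a quadrotor UAV on SE(3)," in *Proc. IEEE Conference on Decision and Control*, 2010.

[9] M. O'Connell et al., "Neural-Fly enables rapid learning for agile flight in strong winds," *Science Robotics*, vol. 7, 2022.

[10] Z. Wu et al., "$\mathcal L_1$Quad: $\mathcal L_1$ adaptive augmentation of geometric control for agile quadrotors with performance guarantees," arXiv:2302.07208, 2023.

[11] S. Saengkyongam, E. Rosenfeld, P. Ravikumar, N. Pfister, and J. Peters, "Identifying representations for intervention extrapolation," arXiv:2310.04295, 2023.

[12] G. Chamberlain, "Asymptotic efficiency in semi-parametric models with censoring," *Journal of Econometrics*, vol. 32, 1986.

[13] A. Hyvärinen and P. Pajunen, "Nonlinear independent component analysis: Existence and uniqueness results," *Neural Networks*, vol. 12, 1999.

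[14] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *Journal of the American Statistical Association*, vol. 47, 1952.

[15] H. Robbins and S. Monro, "A stochastic approximation method," *Annals of Mathematical Statistics*, vol. 22, 1951.

[16] A. L. Bukhgeim and M. V. Klibanov, "Global uniqueness of a class of multidimensional inverse problems," *Soviet Mathematics Doklady*, vol. 24, 1981.

[17] I. Fonseca and W. Gangbo, *Degree Theory in Analysis and Applications*. Oxford University Press, 1995.
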